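\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\cF}{{\cal F}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cH}{{\cal H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Exact values of the minimum average distance\\ of small binary codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahlswede and Katona asked for the least average distance $\beta(n,M)$ of $M$ binary words of length $n$. For all sufficiently large $n$ we find $\beta(n,M)$ in closed form for every $M\le 1+n+\binom n2$. In particular, $\beta(n,2n)=5/2-4/n+2/n^2$. For large $n$ and $n+1<M\le 2^{n^{1/20}}$, outside an explicit set of sizes of relative density $O(n^{-1/20})$, we describe all extremal codes: each is the union of an explicit code and a translate of a uniform hypergraph with the largest possible sum of squared degrees. This expresses $\beta(n,M)$ exactly in terms of that largest sum. Between any two consecutive ball volumes in this range, the extremal codes switch seven times between two shapes, and we locate the switches.
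\end{abstract}

\noindent {\bf Keywords:} Binary codes, minimum average distance, extremal codes, sum of squared degrees

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We identify a word of $\cF_2^n=\{0,1\}^n$ with its support, a subset of $[n]=\{1,\dots,n\}$. Thus $|x|$ is the weight of $x$, and $d(x,y)=|x\triangle y|$ is the Hamming distance. The ball $B_k=\{x:|x|\le k\}$ has $V_k=V_k(n)$ words. An $(n,M)$ code is a set $\cC$ of $M$ words. Two codes are \emph{equivalent} if a translation and a permutation of coordinates carry one to the other. Put
\begin{align*}
\beta(n,M)=\min_{|\cC|=M}~\frac1{M^2}\sum_{x\in\cC}\sum_{y\in\cC}d(x,y)~,
\end{align*}
and call a code \emph{extremal} if it attains this minimum.

In 1977 Ahlswede and Katona \cite{AK1} asked for $\beta(n,M)$ and for the extremal codes. Most of the exact answers known concern very large codes. Subcubes of codimension one, two and three are extremal, by the work of Alth\"ofer and Sillke \cite{AS}, Fu, Wei and Yeung \cite{FWY}, and Fang and Huang \cite{FH}, respectively. Asymptotic solutions were given by Ahlswede and Alth\"ofer \cite{AA} for fixed positive rate, and by Yu \cite{Yu} for fixed small density. Constructions are surveyed by K\"undgen \cite{Ku}.

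For small codes, Jaeger, Khelladi and Mollard settled all sizes up to $V_1$.
\begin{theorem}\label{thm:JKM}\cite{JKM}
If $M\le n+1$, then $\beta(n,M)=2\tau_M/M^2$, where $\tau_4=8$, $\tau_8=48$, and $\tau_M=(M-1)^2$ for all other $M\ge1$.
\end{theorem}
\noindent Mounits went past this range by linear programming. His lower bounds meet a construction asymptotically at $M=2n$.
\begin{theorem}\label{thm:Mo}\cite{Mo}
$\displaystyle\lim_{n\to\infty}\beta(n,2n)=5/2$.
\end{theorem}

For codes of constant weight $r$, minimizing the average distance amounts to finding
\begin{align*}
P_r(n,m)=\max_{\cH}~\sum_{i=1}^n\deg_{\cH}(i)^2~,
\end{align*}
where $\cH$ runs over the $r$-uniform hypergraphs with $n$ vertices and $m$ edges (see \cite{GLM,KG}). Clearly $P_1(n,m)=m$. The case of graphs is classical.
\begin{theorem}\label{thm:AK}\cite{AK2}
For $m=\binom a2+b$ with $0\le b<a$, let $Q(m)=ba^2+(a-b)(a-1)^2+b^2$. Then
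\begin{align*}
P_2(n,m)=\max\left\{Q(m),~Q\left(\tbinom n2-m\right)+(n-1)\big(4m-n(n-1)\big)\right\}~.
\end{align*}
\end{theorem}
\noindent A recent preprint \cite{Sq} evaluates $P_r(n,m)$ for every fixed $r$ and large $n$ by a recursion on $r$. Our proofs do not use that result.

The main result of this paper, Theorem \ref{thm:main}, reduces the problem in the whole cube exactly to the constant weight problem. It holds for large $n$ and for all but an explicit $O(n^{-1/20})$ fraction of the sizes $n+1<M\le2^{n^{1/20}}$. When $M$ is bounded by a fixed power of $n$ the weight is bounded, so that together with \cite{Sq} it gives the value of $\beta(n,M)$ for these sizes. One might expect an extremal code to lie between two consecutive balls. This is true for $10(k+2)\binom nk\le M\le V_{k+1}$, but just above $V_k$ other shapes take over.

We proceed as follows. Section \ref{Sec:Prelim} contains an exchange lemma and a fractional version of Theorem \ref{thm:JKM}. In Section \ref{Sec:Core} we show that the column sums of an extremal code are governed by a small fractional code, its core. In Section \ref{Sec:Main} we deduce the main theorem, locate the changes of shape, and show that the product of a small ball with a cube of dimension one, two or three is extremal. In Section \ref{Sec:Quadratic} we treat the remaining sizes up to $V_2$, and so find $\beta(n,M)$ for \emph{every} $M\le V_2$ when $n$ is large. Above $V_2$ the excluded sizes are left open, apart from the products just mentioned. We do not estimate how large $n$ has to be.

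%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{Sec:Prelim}

A \emph{fractional code} of mass $c$ is a function $f:\cF_2^n\to[0,1]$ with $\sum_xf(x)=c$. A code is identified with its indicator function. Define
\begin{align*}
d_i(f)=\sum_{x\ni i}f(x)~,\qquad w_f(x)=\sum_{i\in x}\big(c-2d_i(f)\big)~,
\end{align*}
\begin{align*}
T(f)=\frac12\sum_{x,y}f(x)f(y)d(x,y)=\sum_{i=1}^nd_i(f)\big(c-d_i(f)\big)~.
\end{align*}
The average distance of an $(n,M)$ code $\cC$ is $2T(\cC)/M^2$, and the sum of the distances from a word $x$ to the codewords is
\begin{align}\label{eq:D}
D(x,\cC)=\sum_id_i(\cC)+w_{\cC}(x)~.
\end{align}
If a set $X$ of words is added to $\cC$ (upper sign) or removed from $\cC$ (lower sign), then $T$ becomes
\begin{align}\label{eq:add}
T(\cC)\pm\sum_{x\in X}D(x,\cC)+T(X)~.
\end{align}

It is known that extremal codes are threshold sets (see \cite{Ku} and \cite[Theorem 2]{Yu}). We use this fact in the following form.
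\begin{lemma}\label{lem:exchange}
If $\cC$ is extremal, $x\in\cC$ and $y\notin\cC$, then $w_{\cC}(x)<w_{\cC}(y)$.
\end{lemma}
\begin{proof}
Replacing $x$ by $y$ changes $T$ by $w_{\cC}(y)-w_{\cC}(x)-d(x,y)$, which must be nonnegative.
\end{proof}

Let $I_s$ consist of the binary expansions of $0,\dots,s-1$, with the least significant digit in coordinate $1$. Let $S_s=\{\emptyset,\{1\},\dots,\{s-1\}\}$ be the \emph{star}. We need the cases of equality in Theorem \ref{thm:JKM}; a proof is included in the Appendix.
\begin{lemma}\label{lem:small}
A code $A$ of size $s\ge1$ has $T(A)\ge\tau_s$. Equality holds iff $A$ is equivalent to $I_s$ with $s\le8$, or to $S_s$ with $s\ne4,8$.
\end{lemma}

Write $c=s+\theta$ with $s=\lfloor c\rfloor$. A \emph{pair} is a fractional code $g$ equal to $1$ on a set $A$ of $s$ words, to $\theta$ on one further word $u$, and to $0$ elsewhere. It satisfies
\begin{align}\label{eq:pair}
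T(g)=(1-\theta)T(A)+\theta\,T(A\cup\{u\})~.
\end{align}
Two kinds of pairs will be called \emph{standard}. Each uses only the first $j$ coordinates, so that $w_g(\{i\})=c$ for $i>j$.
\begin{itemize}
\item The \emph{star pair}, for $s\ge5$, has $A=S_s$, $u=\{s\}$ and $j=s$. Here $w_g(\{i\})=c-2$ for $i<s$, and $w_g(\{s\})=c-2\theta$.
\item The \emph{cube pair}, for $1\le s\le8$, has $A=I_s$, $A\cup\{u\}=I_{s+1}$ and $j=\lceil\log_2(s+1)\rceil$. The values $w_g(\{1\}),\dots,w_g(\{j\})$ are
\begin{align}\label{eq:table}
\begin{array}{c|l@{\qquad\quad}c|l}
s=1&1-\theta&s=5&1-\theta,~1+\theta,~3-\theta\\
s=2&\theta,~2-\theta&s=6&\theta,~2-\theta,~2-\theta\\
s=3&1-\theta,~1-\theta&s=7&1-\theta,~1-\theta,~1-\theta\\
s=4&\theta,~\theta,~4-\theta&s=8&\theta,~\theta,~\theta,~8-\theta
\end{array}
\end{align}
\end{itemize}
With $\tau_0=0$, define the continuous function
\begin{align*}
t(c)=\left\{\begin{array}{ll}(1-\theta)\tau_s+\theta\tau_{s+1}&\textrm{if}~s\ne8\\
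\min\{48+20\theta,~49+15\theta\}&\textrm{if}~s=8~.\end{array}\right.
\end{align*}
For $c\ge1$ some standard pair has $T(g)=t(c)$. Since $\tau_s\ge s^2-2s$, convexity gives $t(c)\ge c^2-2c$.

\begin{lemma}\label{lem:frac}
Let $f$ be a fractional code of mass $c=s+\theta$. There is a pair $g$ of mass $c$ with
\begin{align}\label{eq:round}
T(g)+\sum_i\big(d_i(g)-d_i(f)\big)^2\le T(f)~.
\end{align}
Every pair of mass $c$ has $T(g)\ge t(c)$. If $c\ge1$ and $T(g)<t(c)+\min\{\theta,1-\theta\}$, then $g$ is equivalent to a standard pair.
\end{lemma}
\begin{proof}
The pairs are the vertices of the polytope of fractional codes of mass $c$. Hence $f$ is the expectation of a random pair $g$. The expectation of the left side of (\ref{eq:round}) is then exactly $T(f)$, and this proves the first claim.

Let $s\ne8$. By (\ref{eq:pair}) and Lemma \ref{lem:small}, $T(g)\ge t(c)$. As $T$ is an integer on codes, the last hypothesis forces equality in Lemma \ref{lem:small} for both $A$ and $A\cup\{u\}$. If $A\cup\{u\}$ is a star with at least five words, then $u$ is a leaf and $s\ge5$. Otherwise we may take $A\cup\{u\}=I_{s+1}\subseteq\cF_2^3$. This set contains no star with five words, so $A$ is equivalent to $I_s$. Then $u$ has the fewest neighbours in $I_{s+1}$, and all such words are equivalent under the symmetries of $I_{s+1}$.

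Let $s=8$. If $A$ is a cube at distance $e$ from $u$, then $T(g)=48+(12+8e)\theta$, and $e=1$ gives the cube pair. If $A$ is not a cube, then $T(A)\ge49$ and $T(A\cup\{u\})\ge64$, and only the star pair gives equality in both. The claims follow.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The core of an extremal code}\label{Sec:Core}

From now on $n$ exceeds a suitable absolute constant, all implied constants are absolute, and
\begin{align}\label{eq:range}
V_k<M\le V_{k+1}~,\qquad 1\le k\le n^{1/20}~.
\end{align}
Every size $n+1<M\le2^{n^{1/20}}$ is in this range for some $k$. We put
\begin{align*}
N=\binom nk~,\qquad c=\frac MN=s+\theta~,\qquad s=\lfloor c\rfloor~,\qquad \nu=n^{-1/20}~,\qquad\eta=n^{-1/3}~.
\end{align*}
Let $\cC$ be an extremal $(n,M)$ code, translated so that $p_i=d_i(\cC)/M\le1/2$ for every $i$. Comparison with a subset of $B_{k+1}$ gives
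\begin{align}\label{eq:trivial}
T(\cC)/M^2=\sum_ip_i(1-p_i)\le k+1~.
\end{align}

The first step removes $k$ rarely used coordinates from a typical codeword.
\begin{lemma}\label{lem:strip}
Every word of $\cC$ has weight $O(k)$. There is a fractional code $f$ of mass $c$ such that $d_i(f)=cp_i$ whenever $p_i>\eta$, $|d_i(f)-cp_i|\le c\eta$ for all $i$, and
\begin{align*}
T(f)/c^2\le T(\cC)/M^2-k+O(k\eta)~.
\end{align*}
\end{lemma}
\begin{proof}
Let $K=\{i:p_i>\eta\}$, $\sigma=\sum_{i\in K}p_i$ and $\sigma'=\sum_{i\notin K}p_i$. By (\ref{eq:trivial}), $\sigma/2+(1-\eta)\sigma'\le k+1$, so $\sigma'\le k+2-\sigma/2$.

We bound $\sigma$ by the subadditivity of entropy, as in \cite[Theorem 3]{Yu}. Let $\ell=\ln(n/k)$. The entropy of a bit with mean $p$ is at most $p\ln(e/p)$. This is at most $0.4\,p\ell$ if $p>\eta$, and at most $p\ell+k/n$ for every $p$. Therefore
\begin{align*}
\ln M\le0.4\,\sigma\ell+\sigma'\ell+k\le(k+2-0.1\,\sigma)\ell+k~.
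\end{align*}
Stirling's formula gives $\ln M\ge\ln N\ge k\ell+k-O(\ell)$. Hence $\sigma=O(1)$. In particular $|K|=O(1/\eta)$, and only $O(1)$ coordinates have $p_i>1/10$. Call the other coordinates \emph{light}.

Either $\cC=B_{k+1}$, or $\cC$ misses a word of $B_{k+1}$ and Lemma \ref{lem:exchange} applies. In both cases
\begin{align*}
\sum_{i\in x}(1-2p_i)\le k+1\qquad\textrm{for all}~x\in\cC~.
\end{align*}
A light coordinate contributes at least $4/5$ to this sum, so $|x|=O(k)$.

Let $\rho(x)=|x\setminus K|$. If $x\in\cC$ and $\rho(x)=k-h$ with $h\ge1$, then $x\cap K$ contributes at most $h+1+2k\eta$. It thus contains at most $2h$ light coordinates. The number of such codewords is at most
\begin{align*}
O(1)\,(|K|+1)^{2h}\binom n{k-h}\le O(1)\,N\left(\frac{2k(|K|+1)^2}n\right)^h\le N\big(O(k\eta)\big)^h~.
\end{align*}
For a uniformly random codeword it follows that ${\bf E}(k-\rho)_+=O(k\eta)$, where $a_+=\max\{a,0\}$. Consequently
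\begin{align}\label{eq:rho}
\sigma'={\bf E}\rho\ge k+{\bf P}(\rho\ne k)-2{\bf E}(k-\rho)_+=k+{\bf P}(\rho\ne k)-O(k\eta)~.
\end{align}

Give each codeword $x$ mass $1/N$. If $\rho(x)=k$, move this mass to $x\cap K$. Otherwise spread it evenly over the words $(x\cap K)\cup\{i\}$, $i\notin K$. Let $f$ be the result. A subset of $K$ receives mass from at most $N$ codewords. Any other word receives at most $c/(n-|K|)\le1$, because $c\le n/2+2$. So $f$ is a fractional code, and the $d_i(f)$ are as claimed. Finally,
\begin{align*}
\frac{T(f)}{c^2}\le\sum_{i\in K}p_i(1-p_i)+{\bf P}(\rho\ne k)~,\qquad
\frac{T(\cC)}{M^2}\ge\sum_{i\in K}p_i(1-p_i)+(1-\eta)\sigma'~,
\end{align*}
and (\ref{eq:rho}) completes the proof.
\end{proof}

\begin{lemma}\label{lem:nested}
If $c\ge10(k+2)$, then $B_k\subseteq\cC\subseteq B_{k+1}$.
\end{lemma}
\begin{proof}
Suppose that $p_i>\eta$. Split the function $f$ of Lemma \ref{lem:strip} according to coordinate $i$ into parts $f_0,f_1$ of masses $c_0,c_1$. Lemma \ref{lem:frac} gives $T(f_b)\ge c_b^2-2c_b$. By concavity of $p(1-p)$ in each of the other coordinates,
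\begin{align*}
\frac{T(f)}c\ge cp_i(1-p_i)+\frac{T(f_0)}{c_0}+\frac{T(f_1)}{c_1}\ge cp_i(1-p_i)+c-4~.
\end{align*}
Since $T(f)/c^2\le1+O(k\eta)$ by (\ref{eq:trivial}), we get $p_i(1-p_i)\le0.41/(k+2)$. Thus $p_i<1/(2k+4)$ for all $i$.

If $r\in\{k,k+1\}$ and $|x|\le r<|y|$, it follows that $w_{\cC}(x)\le rM<w_{\cC}(y)$. By Lemma \ref{lem:exchange}, $\cC$ either contains $B_r$ or is contained in it. Now use (\ref{eq:range}).
\end{proof}

For $c<10(k+2)$ we need a better upper bound than (\ref{eq:trivial}). Let $N'=\binom{n-s-2}k$ and $c'=M/N'=c\,(1+O(k^2/n))$. Take a standard pair $g'$ of mass $c'$ with $T(g')=t(c')$. It lies in the first $s+2$ coordinates. Extend each word $v$ on these coordinates in $g'(v)N'$ ways by a $k$-subset of the other coordinates. This gives an $(n,M)$ code. As $t$ has slope $O(c)$ on $[c,c']$, we obtain
\begin{align}\label{eq:upper}
T(\cC)/M^2\le k+t(c')/c'^2\le k+t(c)/c^2+O(k^2/n)~.
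\end{align}

\begin{lemma}\label{lem:core}
Let $c<10(k+2)$. After a permutation of coordinates, the following hold uniformly for $x\in\cC\cup B_{k+5}$.
\begin{enumerate}
\item[(a)] If $\nu\le\theta\le1-\nu$, there is a standard pair $g$ of mass $c$ with $w_{\cC}(x)/N=w_g(x)+O(n^{-1/15})$.
\item[(b)] If $|c-q|\le\nu/k$ for an integer $q\le30$, there is $A\in\{I_q,S_q\}$ with $T(A)=\tau_q$ and $w_{\cC}(x)/N=w_A(x)+O(\nu)$.
\end{enumerate}
\end{lemma}
\noindent We call $g$, respectively $A$, the \emph{core} of $\cC$.
\begin{proof}
By (\ref{eq:upper}) and Lemma \ref{lem:strip}, $T(f)\le t(c)+\varepsilon$ with $\varepsilon=O(k^3\eta)=o(\nu)$. Lemma \ref{lem:frac} gives a pair $g$ with $T(g)\le t(c)+\varepsilon$ and $\sum_i(d_i(g)-d_i(f))^2\le\varepsilon$. For $|x|=O(k)$, the Cauchy--Schwarz inequality yields
\begin{align*}
\left|w_{\cC}(x)/N-w_g(x)\right|\le2\sqrt{|x|\varepsilon}+2|x|c\eta=O(k^2n^{-1/6})=O(n^{-1/15})~.
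\end{align*}

In case (a), $g$ is equivalent to a standard pair by Lemma \ref{lem:frac}. A standard pair has $w(\{i\})\ge\nu$ for all $i$, and complementing coordinate $i$ changes the sign of this number. Since $w_{\cC}(\{i\})\ge0$, no coordinate is complemented. So the equivalence is a permutation.

In case (b), round the fractional value of $g$ to the nearest integer. The resulting code $A$ has $q$ words, and $w_A(x)=w_g(x)+O(\nu)$. By (\ref{eq:pair}), $T(A)\le\tau_q+o(1)$, so $T(A)=\tau_q$ and Lemma \ref{lem:small} applies. As before, only coordinates with $w_A(\{i\})=0$ can be complemented. These occur only for $I_2,I_4,I_6,I_8$, where complementing them preserves the code.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact values for almost all sizes}\label{Sec:Main}

A \emph{frame} consists of integers $j,r$, a word $u\subseteq[j]$, and a code $L$ which is invariant under permutations of the last $n-j$ coordinates and is disjoint from
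\begin{align*}
Z=\{u\cup F:~F\subseteq[n]\setminus[j],~|F|=r\}~.
\end{align*}
A code with $L\subseteq\cC\subseteq L\cup Z$ is described by an $r$-uniform hypergraph $\cH$ on $n-j$ vertices with $m=M-|L|$ edges. Put $\lambda=d_n(L)$. For $i\le j$, put $\lambda_i=d_i(L)+m$ if $i\in u$, and $\lambda_i=d_i(L)$ otherwise. The column sums of $\cC$ are $\lambda_i$ for $i\le j$ and $\lambda+\deg_{\cH}(i)$ for $i>j$. So the least value of $T$ among these codes is
\begin{align}\label{eq:Gamma}
\Gamma=\sum_{i=1}^j\lambda_i(M-\lambda_i)+(n-j)\lambda(M-\lambda)+(M-2\lambda)rm-P_r(n-j,m)~.
\end{align}
Three frames will be used.

\begin{example}[ball frame]
For $c\ge10(k+2)$, take $j=0$, $r=k+1$, $u=\emptyset$ and $L=B_k$.
\end{example}

\begin{example}[cube frame]
For $s\le8$, take $j$ and $u$ from the cube pair, $r=k$, and
\begin{align*}
L=\{x:~|x\setminus[j]|<k\}\cup\{x:~|x\setminus[j]|=k,~x\cap[j]\in I_s\}~.
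\end{align*}
\end{example}

\begin{example}[star frame]
For $5\le c<10(k+2)$, take $j=s$, $r=k$ and $u=\{s\}$. With $a(x)=|x\cap[s-1]|$ and $b(x)=|x\cap\{s\}|$, let
\begin{align*}
L=B_k&\cup\{x:~|x|=k+1,~a(x)\ge1\}\\
&\cup\{x:~|x|=k+2,~2a(x)>s+(3-2b(x))\theta\}~.
\end{align*}
\end{example}

Two frames are defined for $5\le c<9$, and one for every other $c$. Call $M$ \emph{regular} if $c\ge10(k+2)$, or if $c$ is at distance at least $\nu$ from every multiple of $1/3$. For a given $k$, the irregular sizes lie in intervals of length $2\nu N$ spaced $N/3$ apart. Since the $V_k$ grow geometrically, only $O(\nu X)$ of the sizes up to $X$ are irregular, for every $X$ in our range.

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large, and let $M$ be regular and satisfy (\ref{eq:range}). Then
\begin{align*}
\beta(n,M)=\frac2{M^2}\min\Gamma~,
\end{align*}
where $\Gamma$ is given by (\ref{eq:Gamma}) and the minimum is over the one or two frames defined for $c$. Up to equivalence, the extremal codes are exactly the codes $L\cup\{u\cup F:F\in\cH\}$ in which the frame attains this minimum and $\cH$ attains $P_r(n-j,m)$.
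\end{theorem}

\begin{proof}
For $c\ge10(k+2)$ this follows from Lemma \ref{lem:nested}. Let $c<10(k+2)$.

We first count the words of $L$. In both frames $|x\setminus[j]|\le k$ on $L$, with equality for $s\binom{n-j}k$ words. If $|x\setminus[j]|=k-h$ with $h\ge1$, there are at most $16$ choices for $x\cap[j]$ in the cube frame. There are at most $(s+1)^{3h}$ in the star frame, where $L\subseteq B_{k+2}$. Since $s=O(k)$,
\begin{align*}
|L|=\big(s+O(k^4/n)\big)N~,\qquad|Z|=\big(1+O(k^2/n)\big)N~.
\end{align*}
As $\nu\le\theta\le1-\nu$, we have $|L|<M<|L|+|Z|$. So each frame does produce $(n,M)$ codes, and it remains to show that an extremal code fits one of them.

Let $g$ be the core given by Lemma \ref{lem:core}(a). Take the frame of the same name, and put $\xi=w_g(u)+kc$. We claim that
\begin{align}\label{eq:gap}
w_g\le\xi-\nu~~\textrm{on}~L~,\qquad w_g=\xi~~\textrm{on}~Z~,\qquad w_g\ge\xi+\nu~~\textrm{elsewhere}.
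\end{align}
\begin{itemize}
\item For the cube pair, let $v=x\cap[j]$. Then
\begin{align*}
w_g(x)-\xi=w_g(v)-w_g(u)+c\,(|x\setminus[j]|-k)~.
\end{align*}
By (\ref{eq:table}), $w_g(v)-w_g(u)$ lies in $[-c+\nu,-\nu]$ if $v\in I_s$, and in $[\nu,c-\nu]$ if $v\notin I_{s+1}$. This gives (\ref{eq:gap}). Only $\nu\le\theta\le1-\nu$ is needed here.
\item For the star pair,
\begin{align}\label{eq:starw}
w_g(x)-\xi=c\,(|x|-k-1)-2a(x)+2\theta(1-b(x))~.
\end{align}
This is at most $-4$ if $|x|\le k$, and at least $2$ if $|x|\ge k+3$. If $|x|=k+1$, it is at most $-2(1-\theta)$ on $L$, zero on $Z$, and $2\theta$ otherwise. If $|x|=k+2$, it equals $s-2a(x)+(3-2b(x))\theta$. That number is negative exactly on $L$, and its absolute value is at least $\nu$ because $M$ is regular.
\end{itemize}

Suppose that $y\in L\setminus\cC$. Since $M>|L|$, there is $x\in\cC\setminus L$, and $w_g(x)\ge w_g(y)+\nu$ by (\ref{eq:gap}). We have $L\cup Z\subseteq B_{k+5}$, and the error in Lemma \ref{lem:core}(a) is $o(\nu)$. Hence $w_{\cC}(x)>w_{\cC}(y)$, contrary to Lemma \ref{lem:exchange}. Likewise, a codeword outside $L\cup Z$ could be compared with a word of $(L\cup Z)\setminus\cC$, which exists because $M<|L|+|Z|$. Therefore $L\subseteq\cC\subseteq L\cup Z$.
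\end{proof}

For $5<c<7$ the two standard pairs have the same value of $T$, so the choice between the frames depends on terms of lower order. It can be made without knowing $P_k$, and the outcome is the same for every $k$.

\begin{theorem}\label{thm:phases}
In Theorem \ref{thm:main}, let $c<10(k+2)$ be at distance at least $\nu$ from $\frac{26}5,\frac{38}7,\frac{82}{13}$ and $\frac{41}5$. If
\begin{align*}
c\in\left(5,\tfrac{26}5\right)\cup\left(\tfrac{38}7,6\right)\cup\left(\tfrac{82}{13},7\right)\cup\left(\tfrac{41}5,\infty\right)~,
\end{align*}
then only the star frame attains the minimum. Otherwise only the cube frame does.
\end{theorem}

\begin{proof}
We may assume that $5\le s\le8$, so $j$ is bounded. Let $\cC'$ be a best code in one of the two frames, and let $g$ be the corresponding pair. Put
\begin{align*}
z=w_g(u)~,\qquad\varphi(y)=\sum_{v\subseteq[j]}\big(y-w_g(v)\big)_+~,\qquad R=\sum_{i>j}d_i(\cC')^2~.
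\end{align*}
For $i\le j$ we have $d_i(\cC')=Nd_i(g)+O(kN/n)$. Expanding the squares of these numbers about $Nd_i(g)$ gives
\begin{align*}
\Gamma=N\sum_{x\in\cC'}w_g(x)+N^2\sum_id_i(g)^2-R+O(k^2N^2/n^2)~.
\end{align*}
By (\ref{eq:gap}),
\begin{align*}
\sum_{x\in\cC'}w_g(x)&=M(z+kc)-\sum_{h=0}^k\binom{n-j}{k-h}\varphi(z+hc)\\
&=M(z+kc)-N\varphi(z)-\frac{kN}nG+O(k^2N/n^2)~,
\end{align*}
where $G=\varphi(z+c)-j\varphi(z)$. In the same way $T(g)=cz-\varphi(z)+\sum_id_i(g)^2$. Thus
\begin{align}\label{eq:expansion}
\Gamma=kM^2+N^2T(g)-\frac{kN^2}nG-R+O(k^2N^2/n^2)~.
\end{align}

Next, $R=(n-j)\lambda^2+2\lambda km+P_k(n-j,m)$. In both frames $\lambda=(skN/n)(1+O(k/n))$ and $m=\theta N+O(kN/n)$. A hypergraph with the parameters of one frame can be given those of the other by deleting and adding $O(kN/n)$ edges. Each such step changes the sum of squared degrees by $O(k^2N/n)$. So the two values of $R$ differ by $O(k^3N^2/n^2)$.

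For $s=7$, the cube and star pairs have $T(g)=36+12\theta$ and $36+13\theta$. For $s=8$, they have $48+20\theta$ and $49+15\theta$. In these cases the second term of (\ref{eq:expansion}) decides. For $s=5,6$ the values of $T(g)$ agree, and direct summation gives
\begin{align*}
\begin{array}{l|c|c|c|c}
&j&\varphi(z)&\varphi(z+c)&G\\ \hline
s=5,~\textrm{cube}&3&13-9\theta&52-4\theta&13+23\theta\\
s=5,~\textrm{star}&5&13-9\theta&75-15\theta+4(1-3\theta)_+&10+30\theta+4(1-3\theta)_+\\
s=6,~\textrm{cube}&3&16-11\theta&64-4\theta&16+29\theta\\
s=6,~\textrm{star}&6&16-11\theta&108-24\theta&12+42\theta
\end{array}
\end{align*}
For $s=5$ the star has the larger $G$ when $\theta<1/5$ or $\theta>3/7$. For $s=6$ it has the larger $G$ when $\theta>4/13$. By hypothesis the two values of $G$ differ by at least $\nu$, which outweighs the error terms.
\end{proof}

Some irregular sizes follow at once from the second part of Lemma \ref{lem:core}.

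\begin{theorem}\label{thm:product}
Let $n$ be sufficiently large, $1\le k\le n^{1/20}$ and $a\in\{1,2,3\}$. The product of $\cF_2^a$ with the ball of radius $k$ in $\cF_2^{n-a}$ is, up to equivalence, the only extremal code of its size. Hence
\begin{align*}
\beta\big(n,2^aV_k(n-a)\big)=\frac a2+2(n-a)p(1-p)~,\qquad p=\frac{V_{k-1}(n-a-1)}{V_k(n-a)}~.
\end{align*}
For $a=4$ the product is not extremal.
\end{theorem}

\begin{proof}
Here $c=2^a+O(k/n)$. For $a\le3$ the core is $A=I_{2^a}$, and $w_A(x)=2^a|x\setminus[a]|$. By Lemmas \ref{lem:exchange} and \ref{lem:core}(b), an extremal code cannot contain a word with $|x\setminus[a]|>k$ while missing one with $|x\setminus[a]|\le k$. So it equals the product. For $a=4$ the product has $T/M^2=k+1-o(1)$, whereas the bound (\ref{eq:upper}) is $k+225/256+o(1)$.
\end{proof}

\noindent The case $a=k=1$ shows that the code used in \cite{Mo} to prove Theorem \ref{thm:Mo} is extremal for large $n$, so that $\beta(n,2n)=5/2-4/n+2/n^2$.

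%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact values for all sizes up to $V_2$}\label{Sec:Quadratic}

In this section $k=1$ and $N=n$. We give three constructions. Their values of $T$ follow from (\ref{eq:D}) and (\ref{eq:add}).

\begin{example}
The best code between $B_1$ and $B_2$ has $m=M-n-1$ words of weight two, and its value of $T$ is
\begin{align*}
E_1=M(n+2m)-n-4m-P_2(n,m)~.
\end{align*}
\end{example}

\begin{example}\label{ex:triples}
Let $\Sigma_q$ consist of $B_1$ and all words of weight two that meet $[q]$. For $M=5n-9+b$ with $0\le b\le n-5$, add to $\Sigma_4$ some $h$ of the four triples in $[4]$, and $b-h$ words $\{5,i\}$ with $i>5$. The value of $T$ is
\begin{align}\label{eq:triples}
41n^2-206n+280+b(19n+b-59)-h(n-11)+3h(b-h)~.
\end{align}
Let $E_2$ be this value for $h=\min\{4,b\}$.
\end{example}

\begin{example}\label{ex:chain}
For $1\le q\le8$, let $\Lambda_q$ be the code $L$ of the cube frame with $s=q$. Its size $M_q$, the value $T_q=T(\Lambda_q)$, and the common value $D_q$ of $D(x,\Lambda_q)$ for $x\in Z$ are
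\begin{align*}
\begin{array}{c|l|l|l}
q&M_q&T_q&D_q\\ \hline
1&n+1&n^2&3n-2\\
2&2n&5n^2-8n+4&7n-10\\
3&3n-2&13n^2-37n+30&10n-18\\
4&4n-4&24n^2-80n+72&16n-36\\
5&5n-7&41n^2-171n+192&19n-47\\
6&6n-10&61n^2-282n+345&23n-61\\
7&7n-13&85n^2-419n+540&26n-72\\
8&8n-16&112n^2-576n+768&36n-112
\end{array}
\end{align*}
Note that $\Lambda_q\cup Z=\Lambda_{q+1}$ for $q\le7$. Put $M_9=9n-20$. For $M_q\le M<M_{q+1}$, adding $m=M-M_q$ words of $Z$ to $\Lambda_q$ gives a code with
\begin{align}\label{eq:chain}
T=T_q+mD_q+m(m-1)~.
\end{align}
\end{example}

The last construction can be improved at a few sizes. Let $a_q$ be the exponent of $2$ in $q$. Define $E_3$ to be the value (\ref{eq:chain}), except that if $\mu=|M-M_q|\le2^{a_q}$ for some $q\in\{2,4,6,8\}$, we subtract $\mu(\mu-1)-\tau_\mu$ from it. The correction comes from the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:prism}
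Let $W$ be a code with minimum distance at least two. If $X\subseteq\cF_2^a\times W$ has $\mu>2^a$ words, then $T(X)\ge\mu(\mu-1)$.
\end{lemma}

\begin{theorem}\label{thm:quadratic}
For sufficiently large $n$ and every $M$ with $n+1<M\le1+n+\binom n2$,
\begin{align*}
\beta(n,M)=\frac2{M^2}\min\{E_1,E_2,E_3\}~,
\end{align*}
where $P_2$ is given by Theorem \ref{thm:AK}, $E_2$ is present only for $5n-9\le M\le6n-14$, and $E_3$ only for $M<9n-20$.
\end{theorem}

\begin{proof}
We begin with the codes close to $\Lambda_q$. The function $w_{I_q}$ is integer valued and is read from (\ref{eq:table}) with $s=q$, $\theta=0$. It is strictly smaller on $\Lambda_q$ than off $\Lambda_q$. Let $Y^-$ be the set where it is largest within $\Lambda_q$, and $Y^+$ the set where it is smallest outside $\Lambda_q$. Then $Y^\pm=\cF_2^{a_q}\times W^\pm$. For $q=1,2,4,8$, the sets $W^-$ and $W^+$ consist of all words of weight one and two on the other coordinates. In the remaining cases, with $i$ running over the coordinates not used by $I_q$, they are
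\begin{align*}
\begin{array}{c|l|l}
q&W^-&W^+\\ \hline
3&\{1,i\},~\{2,i\}&\{1,2,i\}\\
5&\{3,i\}&\{1,3,i\},~\{2,3,i\}\\
6&\{2,i\},~\{3,i\}&\{2,3,i\}\\
7&\{1,2,i\},~\{1,3,i\},~\{2,3,i\}&\{1,2,3,i\}
\end{array}
\end{align*}
Each of $Y^\pm$ has at least $n-3$ words, and $D(x,\Lambda_q)$ is constant on it by symmetry.

Suppose that we add to $\Lambda_q$ a set $X\subseteq Y^+$, or remove a set $X\subseteq Y^-$, of given size $\mu\le n/2$. By (\ref{eq:add}), the best choice is the one that minimizes $T(X)$. Example \ref{ex:chain} makes such a choice with $T(X)=\mu(\mu-1)$. For $\mu>2^{a_q}$ this is best possible by Lemma \ref{lem:prism}. For $\mu\le2^{a_q}$ the minimum is $\tau_\mu$, attained by a copy of $I_\mu$. So the best of these codes has $T=E_3$.

In particular, each of $E_1,E_2,E_3$ is attained by a code. It remains to show that an extremal code $\cC$ has $T(\cC)\ge\min\{E_1,E_2,E_3\}$. For $c\ge30$ this follows from Lemma \ref{lem:nested}. Otherwise one of the two parts of Lemma \ref{lem:core} applies, and we go through the possible cores. In each case $\cC$ is located by Lemma \ref{lem:exchange} and a count of words, as in the proof of Theorem \ref{thm:main}.

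\begin{itemize}
\item \emph{A cube pair.} The proof of Theorem \ref{thm:main} applies unchanged, and $T(\cC)=E_3$.

\item \emph{The code $I_q$, $q\le8$.} Here $|M-M_q|=o(n)$. So $\cC$ arises from $\Lambda_q$ by adding words of $Y^+$ or by removing words of $Y^-$. Hence $T(\cC)\ge E_3$.

\item \emph{A star pair with $s\ge6$, or $S_q$ with $q\ge7$.} Let $\gamma\ge6+\nu$ be the mass of the core. Every coordinate contributes between $\gamma-2$ and $\gamma$ to the function $w$ of the core. Since $2(\gamma-2)\ge\gamma+2$ and $3(\gamma-2)=2\gamma+(\gamma-6)$, we get $B_1\subseteq\cC\subseteq B_2$. Hence $T(\cC)\ge E_1$.

\item \emph{The star pair with $s=5$.} By (\ref{eq:starw}), the relations (\ref{eq:gap}) hold with $\Sigma_4$ in place of $L$, except possibly on the four triples in $[4]$. As $|\Sigma_4|+4<M<|\Sigma_4|+|Z|$, the code is one of those in Example \ref{ex:triples}. The expression (\ref{eq:triples}) is concave in $h$, so its minimum is at $h=0$ or $h=4$. Hence $T(\cC)\ge\min\{E_1,E_2\}$.

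\item \emph{The code $S_5$.} The function $w_{S_5}$ is at most $5$ exactly on $B_1$, and at most $8$ exactly on $\Sigma_4$. It equals $9$ exactly on the triples in $[4]$, and $10$ exactly on the words of weight two that avoid $[4]$. If $M\le|\Sigma_4|=5n-9$, then $B_1\subseteq\cC\subseteq B_2$. Otherwise $\cC$ consists of $\Sigma_4$, as many of these triples as its size allows, and some of these words of weight two. The latter words all have the same distance sum to the rest of the code, and their mutual distances are at least two. Hence $T(\cC)\ge E_2$.

\item \emph{The code $S_6$.} If $M\le|\Sigma_5|=6n-14$, then again $B_1\subseteq\cC\subseteq B_2$. Otherwise $\cC=\Sigma_5\cup X$ with $w_{S_6}=12$ on $X$. Each word $x\in X$ is either a triple in $[5]$, with $D(x,\Sigma_5)=23n-72$, or a word of weight two avoiding $[5]$, with $D(x,\Sigma_5)=23n-82$. The distances within $X$ are at least two. By (\ref{eq:add}), replacing $X$ by words $\{6,i\}$, $i>6$, does not increase $T$. Hence $T(\cC)\ge E_1$.
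\end{itemize}
This covers all cases.
\end{proof}

\noindent At $M=2n+2$ the value $E_3$ is smaller by one than the value given by the cube frame. So some sizes do have to be excluded from Theorem \ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Appendix}

{\bf Proof of Lemma \ref{lem:small}:} The listed codes have $T=\tau_s$ by direct calculation. For the converse we use the parity of the weights, which also underlies some of the bounds in \cite{FWY,Mo}. Let the two parity classes of $A$ have sizes $a\le b$, and let $e$ be the number of edges of the cube inside $A$. Distances within a class are at least $2$. Distances between the classes are $1$ or at least $3$. Hence
\begin{align*}
T(A)-(s-1)^2\ge\Delta:=a+b-1+ab-2e~.
\end{align*}
It suffices to show, by induction on $s$, that $\Delta\le0$ forces $A$ to be a star or a copy of $I_s$ with $s\le8$. If $a=0$, then $\Delta=s-1$. If $a=1$, then $\Delta=2(b-e)$, which is positive unless $A$ is a star.

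Let $a\ge2$. Two words have at most two common neighbours, so the degrees $\delta$ in the class of size $b$ satisfy $\sum\binom\delta2\le a(a-1)$. The inequalities $\delta\le\binom\delta2+1$, $2\delta\le\binom\delta2+3$ and $3\delta\le\binom\delta2+6$ give
\begin{align}\label{eq:edges}
e\le a(a-1)+b~,\qquad2e\le a(a-1)+3b~,\qquad3e\le a(a-1)+6b~.
\end{align}
By the first bound, $\Delta\ge b-3$ if $a=2$. By the second, $\Delta\ge(a-2)(b-a)-1$. By the third, $\Delta\ge(a^2-4a-3)/3>0$ if $a=b\ge5$. So $\Delta\le0$ leaves only
\begin{align*}
(a,b)=(2,2),~(2,3),~(3,3),~(3,4),~(4,4)~.
\end{align*}
In these cases $\Delta\le0$ and the second bound in (\ref{eq:edges}) give $e=4,5,7,9,12$, respectively.

For $s=4$ the code is a square. For $s=5,6,7,8$, delete a word of least degree. This degree is at most $1,2,2,3$, respectively (for $s=5$ because the graph is bipartite). At least $4,5,7,9$ edges remain. The remaining code therefore has $\Delta\le0$ and is not a star, so it is a copy of $I_{s-1}$. The deleted word then has exactly $1,2,2,3$ neighbours in it. A word outside a subcube has at most one neighbour in that subcube, and it follows that $A$ is a copy of $I_s$.
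\qed

\vskip 3mm
\noindent {\bf Proof of Lemma \ref{lem:prism}:} Let $m_v$ be the number of words of $X$ with first component $v\in\cF_2^a$. For $v\ne v'$, at most $\min\{m_v,m_{v'}\}$ pairs of words with these first components share their second component. Hence, summing over unordered pairs,
\begin{align*}
T(X)-\mu(\mu-1)\ge\sum_{\{v,v'\}}\big(m_vm_{v'}d(v,v')-2\min\{m_v,m_{v'}\}\big)~.
\end{align*}
A term can be negative only if $m_v=m_{v'}=1$. Let $Y=\{v:m_v=1\}$ and $y=|Y|$. Since $\mu>2^a$, some $v_0$ has $m_{v_0}\ge2$. Keeping only the pairs inside $Y\cup\{v_0\}$, we bound the sum from below by
\begin{align*}
T(Y)-y(y-1)+2D(v_0,Y)-2y=\big(T(Y\cup\{v_0\})-y^2\big)+\big(D(v_0,Y)-y\big)~.
\end{align*}
The second bracket is nonnegative. By Lemma \ref{lem:small} so is the first, unless $Y\cup\{v_0\}$ is a square or a three-dimensional cube. In that case the first bracket is $-1$ and the second is at least $1$.
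\qed

\end{document}
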